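# How the Cost of Equitable Resource Allocation Grows with Scale in Parallel Queues with Service Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much must be known about each queue when a Poisson resource, such as donor livers, is divided among parallel first-come-first-served queues with renewal arrivals and bounded patience. Li and Mehrotra (2023) solve this problem to accuracy $\varepsilon$ with $O(1/\varepsilon)$ piecewise linear knots per queue, where the constant depends on the queues. We determine the worst-case dependence on both $\varepsilon$ and the *scale* $n$, the arrival intensity times the maximum patience. Our results concern the abandonment probability, with supply-to-demand ratios in a fixed compact subinterval of $(0,1]$, for large $n$ and small $\varepsilon$.

The number of freely placed knots needed is $\min\{\varepsilon^{-1},n^{1/4}\varepsilon^{-1/2}\}$, up to a factor $O(\log(1/\varepsilon))$. The upper bound follows from an inequality between the curvature of the abandonment probability and the slope of the mean queue length. For arbitrary methods that query one queue at a time, an $\varepsilon$-optimal allocation between two queues needs $\min\{\varepsilon^{-1},\sqrt n\}$ bits, up to powers of $\log(1/\varepsilon)$. This many bits per queue suffice for any number of queues. Both lower bounds hold for two-phase hyperexponential inter-arrival times and finitely supported patience. Thus the exponent in the $O(1/\varepsilon)$ knot bound can be halved at every fixed scale, but cannot be lowered uniformly over scales.

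## 1. Introduction

This paper is motivated by the liver allocation model of Li and Mehrotra (2023). They divide donor livers among hundreds of waitlists of very different sizes, most of them too small for a fluid model. Their algorithm evaluates each waitlist on a grid of service rates, interpolates linearly, and solves the resulting program. It applies at any scale, and their Theorem 4 shows that $O(1/\varepsilon)$ knots give an $\varepsilon$-optimal allocation.

The constant in that theorem involves the norm of an inverse operator whose growth with scale is not quantified, and no lower bound on the number of knots is given. Their computations use only seven knots. We ask how many knots are needed, how this number grows with the scale of a waitlist, and how much a different method could save.

### 1.1. Modeling Framework and Assumptions

A *waitlist* is a GI/M/1+GI$_S$ queue. Inter-arrival times are i.i.d. with distribution $A$, where $A(0)=0$ and the mean $1/\lambda$ is finite. Patience times are i.i.d. with distribution $G$ on $[0,\bar y]$. Organs arrive in a Poisson process of rate $\mu$. These three inputs are independent.

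An organ goes to the patient who has waited longest, and is lost if nobody is waiting. A patient whose patience expires abandons, even from the top of the list.

We call $\lambda\bar y$ the *scale* of the waitlist. We write $\alpha(\rho)$ for the steady-state abandonment probability at supply-to-demand ratio $\rho=\mu/\lambda$. The ratio ranges over a fixed interval
$$I=[\vartheta_L,\vartheta_U],\qquad 0<\vartheta_L<\vartheta_U\le 1 .$$
The liver study uses $I=[0.65,0.95]$.

### 1.2. Contributions

**A curvature inequality.** If $q(\rho)$ is the mean waitlist length, then
$$\int_{\rho_1}^{\rho_2}\rho\,\alpha''(\rho)^2\,d\rho\le q(\rho_1)-q(\rho_2)$$
(Theorem 1). No smoothness of $A$ or $G$ is needed.

**The number of knots at every scale.** The worst case over waitlists of scale at most $n$ is $\min\{\varepsilon^{-1},n^{1/4}\varepsilon^{-1/2}\}$, up to a factor $O(\log(1/\varepsilon))$ (Theorem 2). The upper bound is explicit and involves the waitlist only through its arrival intensity and mean patience. The lower bound uses a mixture of two exponential inter-arrival distributions, the family fitted in the liver study, together with a specially designed patience distribution.

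**A limit for all decomposition methods.** Piecewise polynomials do better than piecewise linear functions: $O(\sqrt n\log n)$ pieces of degree $O(\log(1/\varepsilon))$ suffice (Theorem 3). Up to logarithms, the better of these two approximations is optimal in the worst case among all methods that query one waitlist at a time, even adaptive and randomized ones (Theorem 4).

### 1.3. Literature Review

The closest work is Li and Mehrotra (2023). Their companion paper (Li and Mehrotra 2025) shows that finite approximation is near optimal among discrete approximations of one stationary distribution. That result concerns a fixed service rate, whereas we study the dependence on the rate.

Abandonment until the end of service is analyzed by Daley (1965) and Movaghar (2006). Huang and Gurvich (2018) and You (2026) approximate single-server queues with abandonment across regimes. Yan and Varma (2026) prove that dynamic matching with impatient agents is NP-hard when the number of types grows. Our lower bounds are unconditional and need at most two waitlists.

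Convexity in capacity is known for some Poisson-input models (Harel 1990, Armony et al. 2009). A convex 1-Lipschitz curve needs only $O(\varepsilon^{-1/2})$ linear pieces (see Rote 1992). Theorem 2 shows that no such scale-free bound holds here. We know of no earlier bounds of the kind given in Theorems 1–4.

We borrow several techniques:

- Differentiation by inserting Poisson points is used by Reiman and Simon (1989). The stopping-time estimate in Theorem 1 adapts the decision-tree inequality of O'Donnell and Servedio (2007).
- Placing knots according to curvature is classical (de Boor 1973).
- Analytic continuation by likelihood ratios follows Zazanis (1992). Our comparison of nearby rates is a form of sprinkling, as used in percolation.
- Identity (9) is in the spirit of the distributional Little's law (Haji and Newell 1971).
- Communication lower bounds for allocation problems are developed by Nisan and Segal (2006). Our task is to realize hard instances by queues of nearly minimal scale.

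### 1.4. Organization and Basic Notation

Section 2 formulates the model. Section 3 treats piecewise linear approximation, Section 4 treats general methods, and Section 5 concludes. Appendix A states the cited theorems, and Appendix B proves two lemmas.

The letters $c,C$, with or without subscripts, denote positive constants depending only on $I$. The thresholds implicit in "sufficiently large" and "sufficiently small" also depend only on $I$. We write $\bar G=1-G$ and $x_+=\max\{x,0\}$. The symbol $|\cdot|$ also denotes the length of an interval or the size of a finite set.

## 2. Model Formulation

### 2.1. Markov Chain Representation

Let patient $i$ have arrival time $a_i$, patience $y_i$, and deadline $d_i=a_i+y_i$. Let $b_i$ be the first time, not before $a_i$, at which all earlier patients have left. Let $e_i$ be the first organ arrival strictly after $b_i$. Patient $i$ leaves at time $\min\{e_i,d_i\}$ and is transplanted if $e_i\le d_i$. Hence
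$$b_{i+1}=\max\big\{a_{i+1},\ \min\{e_i,\max\{b_i,d_i\}\}\big\}.\tag{1}$$
The right side is nondecreasing in $b_i$ and does not increase when organs are added. If $b_i\le a_i+\bar y$, then
$$b_{i+1}\le\max\{a_{i+1},a_i+\bar y\}.\tag{2}$$

The offered waiting times $\xi_i=b_i-a_i\in[0,\bar y]$ form the Markov chain of Li and Mehrotra (2023). From every state, the chain is at $0$ after a fixed number of steps with probability bounded away from zero. It therefore converges in total variation to a unique stationary law, which has an atom at $0$.

Let $V$ be the stationary offered sojourn time $e_i-a_i$. It is the sum of $\xi_i$ and an independent exponential time of rate $\mu$. With $y$ an independent patience time,
$$\alpha(\rho)=\mathbb E\,G(V),\qquad q(\rho)=\lambda\,\mathbb E\min\{y,V\}.$$
These functions and the scale do not depend on the unit of time.

### 2.2. Capacity Sizing and Decomposition Methods

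For $K$ waitlists, the equitable allocation model of Li and Mehrotra (2023) is
$$
\begin{aligned}
\min\quad&\frac1K\sum_k|w_k-\bar w|\\
\text{s.t.}\quad&w_k=\alpha_k(\rho_k),\quad \rho_k\in I\quad(k=1,\dots,K),\\
&\bar w=\frac{\sum_k\lambda_kw_k}{\sum_k\lambda_k}\le\varsigma,\qquad \sum_k\lambda_k\rho_k\le\mu_{\rm total}.
\end{aligned}\tag{P-Ab}
$$

**Definition 1 ($\varepsilon$-optimal solution).** Suppose (P-Ab) is feasible. A solution is $\varepsilon$-optimal if its objective is at most the optimal value and it satisfies the constraints with $w_k=\alpha_k(\rho_k)$ relaxed to $|w_k-\alpha_k(\rho_k)|\le\varepsilon$.

This is their definition, specialized to (P-Ab). Suppose functions $\phi_k$ satisfy $|\phi_k-\alpha_k|\le\varepsilon/2$ on $I$. As in their analysis, solving the problem with the constraints $|w_k-\phi_k(\rho_k)|\le\varepsilon/2$ gives an $\varepsilon$-optimal solution, because the true optimum remains feasible.

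**Definition 2 (decomposition method).** A decomposition method is given $I$, $(\lambda_k)$, $\varsigma$, and $\mu_{\rm total}$. It asks arbitrary yes/no questions, each about the pair $(A_k,G_k)$ of a single waitlist, and then returns a solution. It may be adaptive and randomized. Its *cost* is the worst-case number of questions.

Any single-waitlist quantity can be obtained to $j$ bits at cost $j$. Examples include performance values, derivatives, and best responses to a price. In particular, the algorithm of Li and Mehrotra is a decomposition method once its knot values are rounded.

## 3. Main Results

### 3.1. Curvature of the Abandonment Probability

**Theorem 1 (curvature inequality).** *For every waitlist, $\alpha$ is nonincreasing and 1-Lipschitz, and $\alpha'$ is locally absolutely continuous on $(0,\infty)$. For $0<\rho_1<\rho_2$,*
$$\int_{\rho_1}^{\rho_2}\rho\,\alpha''(\rho)^2\,d\rho\ \le\ q(\rho_1)-q(\rho_2)\ \le\ \lambda\,\mathbb Ey .$$

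Large curvature requires the effect of one extra organ to remain undecided for a long time. Throughout that time the waitlist is shorter by one patient.

*Proof.* Take $\lambda=1$, so that $\mu=\rho$.

**Step 1. One additional organ.** Fix the arrival times and deadlines of $M$ patients, with $a_1=0$, and put $H=a_M+\bar y$. For a finite set $\omega\subset[0,H]$ of organ times, let $F(\omega)$ be the number of transplants and $W(\omega)$ the total time patients spend on the list. Write $\nabla_t\Phi=\Phi(\omega\cup\{t\})-\Phi(\omega)$.

Add an organ at time $t$. If the list is empty, nothing changes, and we set $R_t=0$. Otherwise the new list is the old list without its top patient. This relation is preserved by arrivals, by deaths below the top, and by organs that find at least two patients on the old list. It ends at the first time $t+R_t$ at which either

- (a) the top patient of the old list dies, or
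- (b) an organ finds exactly one patient on the old list.

From then on the lists coincide. Thus, apart from null events,
$$\nabla_tF=\mathbf 1\{\text{the relation ends by (a)}\},\qquad \nabla_tW=-R_t .$$
Moreover, $t+R_t\le H$ is a stopping time for the organ process, and $\nabla_tF$ is determined at that time.

**Step 2. The second derivative.** Put $f(\mu)=\mathbb EF$ and $g(\mu)=\mathbb EW$. By Fact A.1,
$$0\le f'\le H,\qquad -g'=\int_0^H\mathbb ER_t\,dt .$$
Let $X_t(u)=|\omega\cap(t,u]|-\mu(u-t)$, which is a martingale in $u$. Since $\nabla_u\nabla_tF$ is symmetric in $(t,u)$, Fact A.1 gives
$$f''=2\int_0^H\!\!\int_t^H\mathbb E\,\nabla_u\nabla_tF\,du\,dt=\frac2\mu\int_0^H\mathbb E\big[\nabla_tF\cdot X_t(H)\big]\,dt .$$
By optional stopping and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\nabla_tF\cdot X_t(H)]\big|=\big|\mathbb E[(\nabla_tF-\tfrac12)X_t(t+R_t)]\big|\le\tfrac12\sqrt{\mu\,\mathbb ER_t}.$$
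Applying Cauchy–Schwarz to the integral over $t$ yields
$$\mu f''(\mu)^2\le -H\,g'(\mu).\tag{3}$$

**Step 3. Steady state.** We now average over the patients. Both $R_t$ and $\nabla_tF$ vanish outside $\bigcup_i[a_i,d_i]$, and $R_t\le M\bar y$. So the derivatives above are locally bounded uniformly in the patient data, and differentiation commutes with this average.

Let $\alpha_M$ and $q_M$ be the averages of $1-f/M$ and $g/M$. By (3) and Cauchy–Schwarz,
$$\int_{\rho_1}^{\rho_2}\rho\,\alpha_M''(\rho)^2\,d\rho\le\frac{\mathbb EH}{M}\big(q_M(\rho_1)-q_M(\rho_2)\big),\qquad -\frac{\mathbb EH}M\le\alpha_M'\le0 .$$
As $M\to\infty$, we have $\mathbb EH/M\to1$, $q_M\to q$ pointwise, and $\alpha_M\to\alpha$ locally uniformly. Weak compactness and weak lower semicontinuity in $L^2$ give the regularity of $\alpha$ and the first inequality. The second follows from $0\le q\le\lambda\mathbb Ey$. $\square$

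### 3.2. The Number of Knots

**Theorem 2 (number of linear pieces).**

*(i) For every waitlist and every $\varepsilon>0$, the function $\alpha$ has a piecewise linear interpolant on $I$ with uniform error at most $\varepsilon$ and at most*
$$1+\min\left\{\frac{|I|}{4\varepsilon},\ \Big(\frac{|I|^3\,\lambda\mathbb Ey}{48\,\vartheta_L}\Big)^{1/4}\frac1{\sqrt\varepsilon}\right\}$$
*pieces. The knots may depend on the waitlist.*

*(ii) For all sufficiently large $n$ and sufficiently small $\varepsilon$, there is a waitlist of scale at most $n$ for which every piecewise linear function within $\varepsilon$ of $\alpha$ on $I$, continuous or not, has at least*
$$c\,\min\left\{\frac1{\varepsilon\log(1/\varepsilon)},\ \frac{n^{1/4}}{\sqrt\varepsilon\,(\log n)^{3/4}}\right\}$$
*pieces. In this waitlist, $A$ is a mixture of two exponential distributions and $G$ has finite support.*

Since $\lambda\mathbb Ey\le\lambda\bar y$, the two bounds differ by a factor $O(\log(1/\varepsilon))$. For each fixed large $n$, the worst-case order is exactly $\varepsilon^{-1/2}$.

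The lower bound uses the following lemma, proved in Appendix B.1. It says that a waitlist of scale about $m^2$ can imitate a prescribed curve at resolution about $1/m$.

**Lemma 1 (waitlists with prescribed curves).** *There are constants $c_0,C_0$ such that, for every sufficiently large integer $m$, there are a number $s\in[c_0/\log m,\,C_0/\log m]$ and a mixture $A$ of two exponential distributions with the following property. Put*
$$\delta=|I|/m,\qquad\Delta=s\delta,\qquad r_j=\vartheta_U-j\delta .$$
*Let $p$ be any Lipschitz function on $I$ with $p(\vartheta_U)=0$ and $-3\le p'\le-1$ almost everywhere. Then there is a finitely supported $G$ such that the waitlist $(A,G)$ has scale at most $C_0m^2\log m$, and $\psi(\rho):=1-\rho/2-\alpha(\rho)$ satisfies*
$$|\psi-sp|\le C_0\Delta\quad\text{on }I,\tag{4}$$
$$\psi(r_j-\Delta)-\psi(r_j)\ge c_0\Delta\qquad(0\le j<m).\tag{5}$$

*Proof of Theorem 2.* For an interval $J\subset I$, write $E(J)=\int_J(\alpha'')^2$. Theorem 1 gives $E(I)\le\lambda\mathbb Ey/\vartheta_L$.

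(i) Since $-1\le\alpha'\le0$, linear interpolation on $J$ has error at most $|J|/4$. Equally spaced knots therefore give the first bound.

The Green's function of $d^2/dx^2$ on $[0,\ell]$ has squared $L^2$ norm $x^2(\ell-x)^2/(3\ell)\le\ell^3/48$. So the squared interpolation error on $J$ is at most $|J|^3E(J)/48$. Choose intervals from left to right, each as long as possible subject to $|J|^3E(J)\le48\varepsilon^2$. Equality holds for all but the last. If there are $N$ intervals, Hölder's inequality gives
$$(N-1)(48\varepsilon^2)^{1/4}\le\sum_J|J|^{3/4}E(J)^{1/4}\le|I|^{3/4}E(I)^{1/4}.$$
This is the second bound.

(ii) Apply Lemma 1 with $p(\rho)=\vartheta_U-\rho$. By (5) and the mean value theorem, each interval $(r_{j+1},r_j)$ contains a point where $\psi'\le-c_0$. By (4), it also contains a point where $|\psi'|\le(2C_0+1)s$, which is at most $c_0/2$ for large $m$. So $\alpha'$ has variation at least $T:=c_0m/2$ along these $2m$ points.

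Take an $\varepsilon$-approximation with $N$ pieces and add these points as knots. There are now at most $N'=N+2m$ pieces. For each piece $J=[u,v]$ and every $h>0$,
$$|\alpha'(v)-\alpha'(u)|\le4\varepsilon/h+2\sqrt{hE(J)}.\tag{6}$$
If $|J|\le h$, this follows from Cauchy–Schwarz. Otherwise consider the secant slopes of $\alpha$ on $[u,u+h]$ and $[v-h,v]$. Each is within $2\varepsilon/h$ of the slope of the piece. They are within $\sqrt{hE(J)}$ of $\alpha'(u)$ and $\alpha'(v)$, respectively. This proves (6).

Summing (6) over the pieces gives $T\le4\varepsilon N'/h+2\sqrt{hN'E(I)}$. With $h=T^2/(16N'E(I))$, we obtain
$$(N')^2\ge\frac{T^3}{128\,\varepsilon E(I)} .$$
Since $E(I)\le C_0m^2\log m/\vartheta_L$, it follows that
$$N+2m\ge c_1\sqrt{\frac m{\varepsilon\log m}}.\tag{7}$$

Let $m$ be the largest integer with $C_0m^2\log m\le n$ and $16\varepsilon m\log m\le c_1^2$. Then $2m$ is at most half the right side of (7). Also, $m$ has order
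$$\min\Big\{\sqrt{n/\log n},\ \frac1{\varepsilon\log(1/\varepsilon)}\Big\}.\tag{8}$$
Substituting (8) into (7) proves (ii). $\square$

**Remark 1 (comparison with Li and Mehrotra 2023).** Their study reports an average arrival intensity of 23.6 per year and an average patience of 0.7 years. For any waitlist with these two means and $I=[0.65,0.95]$, part (i) gives an interpolant with at most 11 pieces and error at most $10^{-3}$. In the other direction, the waitlists in part (ii) satisfy their Assumption 1. Taking $n=\varepsilon^{-2}$ shows that their exponent cannot be improved uniformly over scales.

## 4. Complexity of General Decomposition Methods

### 4.1. Piecewise Polynomial Approximation

A subinterval of $I$ is *dyadic* if it arises by repeated bisection.

**Theorem 3 (number of polynomial pieces).** *For every waitlist of scale at most $n$, where $n\ge2$, there is a partition of $I$ into at most $C\sqrt n\log n$ dyadic intervals with the following property. For every $\varepsilon\in(0,1/2]$, on each interval, $\alpha$ is within $\varepsilon$ of a polynomial of degree at most $C\log(1/\varepsilon)$.*

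The proof uses the next lemma, proved in Appendix B.2. In units where $\lambda=1$, the waitlist forgets its initial state in time nearly linear in $n$ at most service rates. A memory of length $L$ gives analyticity within a distance of order $L^{-1/2}$.

**Lemma 2 (analyticity at most rates).** *Let the scale be at most $n$, where $n\ge2$, and let $0<\ell\le1$. For all $\rho\in I$ outside a set of measure at most $Cn\ell^2\log^2(2/\ell)$, there is a holomorphic function on $\{z:|z-\rho|<2\ell\}$ that is bounded by $50$ and equals $\alpha$ at the positive real points of this disc.*

*Proof of Theorem 3.* Call a dyadic interval of length $\ell$ *bad* if it lies in the exceptional set of Lemma 2 for that $\ell$. Starting from $I$, bisect every bad interval. The number of bad intervals of length $\ell$ is at most
$$\min\{1/\ell,\ Cn\ell\log^2(2/\ell)\}.$$
This is less than one for small $\ell$, so the process stops. Sum the first bound over dyadic lengths $\ell\ge1/(\sqrt n\log n)$ and the second over the remaining lengths. This shows that there are at most $C\sqrt n\log n$ bisections.

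Consider a final interval with length $\ell$ and midpoint $\rho_0$. Lemma 2 applies on a disc containing $\{|z-\rho_0|<3\ell/2\}$. By Cauchy's estimate, the $j$th Taylor coefficient of $\alpha$ in the variable $2(\rho-\rho_0)/\ell\in[-1,1]$ has modulus at most $50\cdot3^{-j}$. Truncating the series completes the proof. $\square$

### 4.2. Nearly Matching Bounds

**Theorem 4 (cost of decomposition).** *Consider feasible instances of (P-Ab) in which every waitlist has scale at most $n$.*

*(i) For $n\ge2$ and $0<\varepsilon\le1/2$, a deterministic decomposition method finds an $\varepsilon$-optimal solution at cost at most*
$$CK\min\big\{\varepsilon^{-1},\ \sqrt n\,\log n\,\log^2(1/\varepsilon)\big\}.$$

*(ii) Let $K=2$, let $n$ be sufficiently large, and let $\varepsilon$ be sufficiently small. Every decomposition method that finds an $\varepsilon$-optimal solution with probability at least $2/3$ on each instance has cost at least*
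$$c\,\min\Big\{\frac1{\varepsilon\log(1/\varepsilon)},\ \sqrt{\frac n{\log n}}\Big\}.$$
*This holds even if both waitlists have the same known mixture of two exponential inter-arrival distributions, and both patience distributions have finite support.*

*Proof.* (i) By Section 2.2, it suffices to learn each $\alpha_k$ to within $\varepsilon/2$.

For the first bound, round $\alpha_k$ to multiples of $\varepsilon/8$ on a grid of $O(1/\varepsilon)$ points with spacing at most $\varepsilon/8$. Since $\alpha_k$ is 1-Lipschitz, each successive difference takes $O(1)$ bits.

For the second bound, learn the partition of Theorem 3 with one question per interval examined. On each final interval, learn $O(\log(1/\varepsilon))$ of the bounded Taylor coefficients to $O(\log(1/\varepsilon))$ bits each.

(ii) Let $m$ be the largest integer with $C_0m^2\log m\le n$ and $c_0|I|/(m\log m)\ge\varepsilon$. Then $m$ has the order (8), and $\Delta\ge\varepsilon$ in Lemma 1.

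Put $B=\lceil8C_0\rceil+8$, and choose $k=\lfloor m/B\rfloor$ disjoint open subintervals of $I$ of length $B\delta$. On each, place a tent function with slopes $\pm1$ and height $B\delta/2$. For $X\subset\{1,\dots,k\}$, let $f_X$ be the sum of the tents indexed by $X$.

Write $\Sigma=\vartheta_L+\vartheta_U$. Given sets $X$ and $Y$, use Lemma 1 to build two waitlists from
$$p_1(\rho)=2(\vartheta_U-\rho)+f_X(\rho),\qquad p_2(\rho)=2(\vartheta_U-\rho)+f_Y(\Sigma-\rho).$$
They have the same arrival intensity $\lambda$. With $\alpha_*=1-\Sigma/4-s|I|$, inequality (4) gives
$$\left|\frac{\alpha_1(\rho)+\alpha_2(\Sigma-\rho)}2-\alpha_*+\frac s2\big(f_X(\rho)+f_Y(\rho)\big)\right|\le C_0\Delta\qquad(\rho\in I).$$
Set $\mu_{\rm total}=\lambda\Sigma$ and $\varsigma=\alpha_*-B\Delta/2+C_0\Delta$. These data do not depend on $X$ or $Y$.

Suppose $X\cap Y\ne\emptyset$. Then (P-Ab) is feasible: take $\rho_1$ at the peak of a common tent and $\rho_2=\Sigma-\rho_1$. Any $\varepsilon$-optimal solution has true mean abandonment probability at most $\varsigma+\Delta$. Raising its $\rho_2$ to $\Sigma-\rho_1\in I$ does not increase this mean. Hence
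$$f_X(\rho_1)+f_Y(\rho_1)\ge(B-4C_0-2)\delta>B\delta/2 .$$
So $\rho_1$ lies under a tent whose index belongs to $X\cap Y$.

Two parties holding $X$ and $Y$ can simulate the method with shared randomness, sending one bit per question and stopping at its cost bound. They then use two more bits to check whether the returned index belongs to both sets. This decides set disjointness with error at most $1/3$. By Fact A.2, the cost is $\Omega(k)=\Omega(m)$. $\square$

## 5. Concluding Remarks

For the abandonment model, scale and accuracy interact at $n\approx\varepsilon^{-2}$. Up to logarithms, and in the worst case, a waitlist below this threshold needs $n^{1/4}\varepsilon^{-1/2}$ linear pieces but only $\sqrt n$ bits. Above it, no decomposition method improves on a uniform grid by more than a logarithmic factor.

The hard waitlists are designed examples, and we do not claim that fitted liver waitlists behave like them. Theorem 4(i) bounds information rather than running time. We have not treated the offered sojourn time model or the number of Markov chain states used in one evaluation. The exact logarithmic factors remain open.

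## Appendix A. Preliminaries

**Fact A.1 (perturbation formula and Mecke equation; Last and Penrose 2018, Chapters 19 and 4).** Let $\omega$ be a Poisson process of rate $\mu>0$ on $[0,H]$, and let $\Phi$ be bounded and measurable. Then $\mathbb E\Phi$ is differentiable in $\mu$, and for every interval $J\subset[0,H]$,
$$\frac d{d\mu}\mathbb E\Phi=\int_0^H\mathbb E\nabla_t\Phi\,dt,\qquad \mu\int_J\mathbb E\nabla_t\Phi\,dt=\mathbb E\big[\Phi\cdot(|\omega\cap J|-\mu|J|)\big].$$

**Fact A.2 (Kalyanasundaram and Schnitger 1992, Razborov 1992).** Two parties holding $X,Y\subset\{1,\dots,k\}$ must exchange $\Omega(k)$ bits in the worst case to decide whether $X\cap Y=\emptyset$ with error at most $1/3$, even with shared randomness.

## Appendix B. Proofs of the Lemmas

### B.1. Proof of Lemma 1

We first derive an equation for the density of $V$ and reduce it, for on–off arrivals, to a Riccati equation. We then approximate its solution uniformly in $G$. Finally, we design $G$ one step at a time.

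**Step 1. An equation for the density.** Extend the patients and organs to the whole time axis, with $a_0=0$. Following Loynes (1962), start (1) from $b_j=a_j$ and let $j\to-\infty$. Each $b_i$ increases, is bounded by $a_i+\bar y$, and lies in the locally finite set of arrival, deadline, and organ times. It is therefore eventually constant. This gives a stationary version, with $V_i=e_i-a_i$.

Let $U(t)$ be the expected number of arrivals in $(0,t]$. For $x\ge0$, we count the organs in $(x,e_0]$ in two ways. Given the patients, $e_0$ is a stopping time for the organ process, so the expected count is $\mu\mathbb E(V-x)_+$. These organs consist of $e_0$ itself, if $V_0>x$, and the organs that earlier patients receive after time $x$. By stationarity, the expected number of the latter is
$$\sum_{i\ge1}\mathbb P(V_0\le y_0,\ a_i<V_0-x).$$
The variables $V_0$, $y_0$, and $(a_i)_{i\ge1}$ are independent, and $V_0$ has a density. Hence
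$$\mu\,\mathbb E(V-x)_+=\mathbb P(V>x)+\mathbb E\big[\bar G(V)\,U((V-x)_+)\big].\tag{9}$$

Now let patients arrive at Poisson rate $2\lambda$ during on periods and not at all during off periods, where both kinds of period are exponential with mean $1$. This is the interrupted Poisson process (Kuczura 1973). It is a renewal process of intensity $\lambda$, with $U'(t)=\lambda(1+e^{-2t})$. Its inter-arrival Laplace transform is
$$\frac{2\lambda(z+1)}{z^2+2(\lambda+1)z+2\lambda}.$$
The two poles are negative and lie on opposite sides of $-1$, so $A$ is a mixture of two exponential distributions.

Let $G$ have finite support in $[0,1]$, and put $\kappa=1/\lambda$. Differentiating (9) shows that the density $h$ of $V$ satisfies
$$\kappa h(x)=\int_x^\infty(\rho-\bar G)h-F(x),\qquad F(x):=\int_x^\infty e^{-2(z-x)}\bar G(z)h(z)\,dz.\tag{10}$$
Thus $h$ is continuous and piecewise $C^1$. It is positive because the offered waiting time has an atom at $0$.

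**Step 2. A Riccati equation.** Define
$$D=2\bar G-\rho,\qquad\sigma=\rho+\kappa,\qquad P=F+\kappa h/2,\qquad v=2P/h>0.$$
From (10), $F'=2F-\bar Gh$ and $\kappa h'=Dh-2F$. It follows that
$$P'=P-\sigma h/2,\qquad \kappa v'=v(v-D)-\kappa\sigma,\qquad v=\kappa\ \text{ on }[1,\infty).\tag{11}$$
Put
$$\varphi(x)=\int_0^x\frac\sigma v,\qquad Z=\int_0^\infty e^{x-\varphi(x)}dx .$$
Then $P(x)=P(0)e^{x-\varphi(x)}$. Integrating the first equation of (11) gives $P(0)=\sigma/(2(1+Z))$. At $x=0$, equation (10) reads $\rho-(1-\alpha)=P(0)+\kappa h(0)/2$. Therefore
$$\alpha(\rho)=1-\rho+\frac{\sigma\,(1+\kappa/v(0))}{2(1+Z)}.\tag{12}$$

**Step 3. An approximation that is uniform in $G$.** Put $\eta=\sqrt\kappa$. Assume that $\eta\le\vartheta_L/4$ and that $2\bar G\ge\vartheta_U$ on $[0,\eta)$. For $\rho\in I$, define
$$x_*=\inf\{x\ge0:D(x)\le0\}\le1,\qquad\varphi_0(x)=\int_0^x\frac\rho D,\qquad Z_0(\rho)=\int_0^{x_*}e^{x-\varphi_0(x)}dx .$$
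We claim that
$$|\psi(\rho)-\psi_0(\rho)|\le C\eta,\qquad\text{where }\ \psi_0:=\frac\rho2\cdot\frac{Z_0}{1+Z_0}.\tag{13}$$

Since $D$ is nonincreasing and $\sigma\le2$, we have the following two bounds on $v$.

- *For all $x$, $v(x)\le D(x)_++2\eta$.* To the right of $x$, (11) gives $v'>0$ whenever $v\ge D(x)_++2\eta$. If the bound failed, $v$ could never return to $\kappa$.
- *If $D\ge0$ on $[x,x+\eta)$, then $v(x)\ge\sigma\eta/2$.* On that interval, $v\le\sigma\eta/2$ implies $v'\le\sigma^2/4-\sigma\le-\sigma/2$. If the bound failed, $v$ would reach zero.

The second bound gives $\kappa/v(0)\le C\eta$. By (12), it remains to show that $|Z-Z_0|\le C\eta$.

*Upper bound on $Z$.* On $[x_*,\infty)$ we have $v\le2\eta$, so this range contributes at most $C\eta$ to $Z$. For $x<x_*$, the first bound on $v$ and the monotonicity of $D$ give $\varphi_0(x)\le\varphi(x)(1+2\eta/D(x))$. Hence
$$e^{-\varphi}-e^{-\varphi_0}\le e^{-\varphi}\min\Big\{1,\frac{2\eta\varphi}D\Big\}\le e^{-\varphi}(1+\varphi)\frac{4\eta}{D+2\eta}\le\frac{4\eta}\sigma e^{-\varphi}(1+\varphi)\varphi' .$$
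The last expression has integral at most $8\eta/\sigma$. Since $e^x\le e$ on $[0,x_*]$, we get $Z\le Z_0+C\eta$.

*Lower bound on $Z$.* Where $D>0$, equation (11) gives $1/v-1/D\le(\kappa/D)(1/v)'$. Integrate by parts, using that $1/D$ is nondecreasing. For $x<x_*-\eta$, this yields
$$\int_0^x\Big(\frac1v-\frac1D\Big)\le\frac\kappa{D(x)v(x)}\le\frac{2\eta}{\sigma D(x)} .$$
Thus $\varphi\le\varphi_0+(\kappa\varphi_0+2\eta\varphi_0')/\rho$ on this range, and
$$e^{-\varphi_0}-e^{-\varphi}\le e^{-\varphi_0}(\kappa\varphi_0+2\eta\varphi_0')/\rho .$$
The right side has integral at most $(\kappa+2\eta)/\rho$. The rest of $[0,x_*]$ contributes at most $e\eta$ to $Z_0$. So $Z\ge Z_0-C\eta$, and (13) follows.

**Step 4. Design of the patience distribution.** Put
$$\Gamma=\frac{96}{\vartheta_L^2},\qquad H_m=\sum_{i=1}^m\frac1i,\qquad s=\frac1{e\,\Gamma^2H_m}.$$
Define $\zeta$ on $I$ by $\frac\rho2\cdot\frac\zeta{1+\zeta}=sp$. Equivalently, $\zeta=\chi/(1-\chi)$ with $\chi=2sp/\rho$. We have $0\le\chi\le6s/\vartheta_L\le1/2$ and $2s\le-\chi'\le12s/\vartheta_L^2$. Hence
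$$\zeta(r_0)=0,\qquad0\le\zeta\le\min\{1,Cs\},\qquad 2s\le-\zeta'\le\Gamma s/2.\tag{14}$$

Starting at $0$, let $2\bar G$ take the values $r_0,r_1,\dots,r_{m-1}$ on consecutive intervals of lengths $\ell_0,\dots,\ell_{m-1}$, and let it vanish afterwards. We call these intervals *steps*. The value $Z_0(r_j)$ depends only on the steps $i<j$. We choose the lengths inductively so that
$$\Delta/e\le\ell_j\le\Gamma\Delta,\qquad Z_0(r_{j+1})=\zeta(r_{j+1}).\tag{15}$$

Steps of length at most $\Gamma\Delta$ have total length at most $\Gamma s\le1$. Also, when $\rho\le r_j$, the steps $i<j$ contribute to $\varphi_0$ at most
$$\sum_{i<j}\frac{\Gamma\Delta}{(j-i)\delta}\le\Gamma sH_m\le\log2.\tag{16}$$

Suppose that $Z_0(r_j)=\zeta(r_j)$, as holds for $j=0$. Lower $\rho$ from $r_j$ to $r_{j+1}$. Since $\rho/(r-\rho)=r/(r-\rho)-1$, the value of $\varphi_0$ at a point of step $i<j$ decreases by at most
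$$\sum_{i'\le i}\frac{\Gamma\Delta}\delta\Big(\frac1{j-i'}-\frac1{j-i'+1}\Big)\le\frac{\Gamma s}{j-i}.$$
So the contribution of the steps $i<j$ to $Z_0$ increases by an amount between $0$ and $e\Gamma^2sH_m\Delta=\Delta$. By (14), step $j$ must supply a remainder in $[\Delta,\Gamma\Delta/2]$.

For $\ell_j\le\Gamma\Delta$, the contribution of step $j$ at $\rho=r_{j+1}$ is continuous in $\ell_j$. By (16), applied with $j+1$, it lies between $\ell_j/2$ and $e\ell_j$. The intermediate value theorem gives (15).

**Step 5. Verification.** Both $Z_0$ and $\zeta$ are nonincreasing in $\rho$, and they agree at every $r_j$. By (14), $|Z_0-\zeta|\le\Gamma\Delta/2$ on $I$. Hence $|\psi_0-sp|\le C\Delta$.

At $\rho=r_j-\Delta$, the steps $i<j$ contribute at least $Z_0(r_j)$. On step $j$ we have $D=\Delta$, so (16) gives
$$Z_0(r_j-\Delta)-Z_0(r_j)\ge\frac12\int_0^{\Delta/e}e^{-x/\Delta}dx\ge\frac\Delta8 .$$
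Since $Z_0\le\min\{1,Cs\}$, for large $m$ we obtain
$$\psi_0(r_j-\Delta)-\psi_0(r_j)\ge\frac{\vartheta_L\Delta}{64}-Cs\Delta\ge\frac{\vartheta_L\Delta}{128}.$$

Finally, choose $\lambda$ so that $\eta=c_2\Delta$. Take $c_2$ small enough that $\eta\le\min\{\Delta/e,\vartheta_L/4\}$ and that the error in (13) is at most $\vartheta_L\Delta/512$. This choice does not depend on $p$. The assumptions of Step 3 hold, and (4) and (5) follow. The scale is at most
$$\lambda\, m\Gamma\Delta=\frac{\Gamma m}{c_2^2\Delta}\le C_0m^2\log m .\qquad\square$$

**Remark 2.** The distribution $G$ has an atom at zero, but this is inessential. If the atom is moved to $x>0$, the affected patients receive at most $\mu x$ organs per arrival. Each such organ costs the other patients at most one transplant, by Step 1 of the proof of Theorem 1. So $\alpha$ changes by at most $\mu x$.

### B.2. Proof of Lemma 2

Take $\lambda=1$. Then $\mu=\rho$, and all patience times are at most $n$. We first compare two organ streams, then bound the time needed to forget the initial state, and finally continue $\alpha$ analytically.

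**Step 1. Extra organs close a gap.** Let $\omega\subset\omega'$ be locally finite sets of organ times. Let $b$ and $b'$ solve (1) for the same patients, with organs $\omega$ and $\omega'$ respectively. We claim that if $j\le k$ and $b_k<b_k'$, then
$$|(\omega'\setminus\omega)\cap(b_j',b_k']|\le|\omega\cap(b_j,b_j']|.\tag{17}$$

By monotonicity of (1), $b_i<b_i'$ for all $j\le i\le k$. For $j\le i<k$ we therefore have $b_{i+1}'>a_{i+1}$, so
$$b_{i+1}'=\min\{e_i',\max\{b_i',d_i\}\}.$$
Thus $(b_i',b_{i+1}']$ contains at most one point of $\omega'$, and it contains one only if $b_{i+1}'=e_i'\le d_i$. In that case $\min\{e_i,d_i\}\le b_{i+1}<d_i$, so $(b_i,b_{i+1}]$ contains the point $e_i$ of $\omega$. Summing over $i$ gives
$$|\omega'\cap(b_j',b_k']|\le|\omega\cap(b_j,b_k]|\le|\omega\cap(b_j,b_k']| .$$
Subtracting $|\omega\cap(b_j',b_k']|$ proves (17).

**Step 2. Repeated halving of the gap.** Let $\Omega$ be a rate-one Poisson process with independent uniform marks in $[0,1]$. Let $\omega_\mu$ consist of its points with mark at most $\mu$. Let patient $0$ arrive at time $0$. Let $b^\mu$ and $\hat b^\mu$ solve (1) with organs $\omega_\mu$, starting from $0$ and $n$ respectively.

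Fix an integer $M$ with $2^M\ge n$, and for $0\le k\le M$ put
$$\tau=\frac{2^{M+2}}{\vartheta_L},\qquad t_k=k(\tau+n),\qquad g_k=2^{M-k},\qquad\delta_k=\frac{2(g_k+M)}\tau\le\vartheta_L .$$
Let $\nu_k$ be the first patient arriving at or after $t_k$. Define
$$Y_k(\mu)=\big|\Omega\cap(b^\mu_{\nu_k},\hat b^\mu_{\nu_k}]\big|,\qquad\beta(\mu)=\mathbb P(Y_M(\mu)\ge1).$$
We claim that
$$\int_I\beta(\mu)\,d\mu\le4nM2^{-M}.\tag{18}$$

Markov's inequality gives $\mathbb P(Y_0\ge g_0)\le n2^{-M}$. Now suppose that $Y_k<g_k$ but $Y_{k+1}\ge g_{k+1}$. Write $j=\nu_k$, $i=\nu_{k+1}$, and $\mu'=\mu-\delta_k\ge0$. There are two cases.

*Case 1: $\hat b_i^\mu>b_i^{\mu'}$.* Since $b_j^{\mu'}\ge b_j^\mu$, inequality (17) shows that $\omega_\mu\setminus\omega_{\mu'}$ has fewer than $g_k$ points in $(\hat b_j^\mu,\hat b_i^\mu]$. We also have $\hat b_j^\mu>b_j^{\mu'}\ge a_j$. Hence $\hat b_j^\mu\le t_k+n$, by (2) if $k\ge1$ and by definition if $k=0$. Finally, $\hat b_i^\mu\ge t_{k+1}$.

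So $\omega_\mu\setminus\omega_{\mu'}$ has fewer than $g_k$ points in the deterministic interval $(t_k+n,t_{k+1}]$. The number $S$ of these points is Poisson with mean $2(g_k+M)$, and
$$\mathbb P(S<g_k)\le2^{g_k}\,\mathbb E2^{-S}=2^{g_k}e^{-g_k-M}\le2^{-M}.$$

*Case 2: $\hat b_i^\mu\le b_i^{\mu'}$.* Put $X(u)=|\Omega\cap(a_i,b_i^u]|$ for $u\in[0,1]$. Then $X(\mu')-X(\mu)\ge g_{k+1}$. The function $X$ is nonnegative and nonincreasing. It is bounded by $|\Omega\cap(a_i,a_i+n]|$, which has mean $n$. Hence
$$\int_I\mathbb E[X(\mu-\delta_k)-X(\mu)]\,d\mu\le n\delta_k .$$
By Markov's inequality, the probability of Case 2, integrated over $\mu\in I$, is at most $n\delta_k/g_{k+1}=4n(1+M/g_k)/\tau$.

Since $g_M=1$ and $\sum_{k<M}1/g_k<1$, adding these bounds gives
$$\int_I\beta\le n2^{-M}+M2^{-M}+8nM/\tau\le4nM2^{-M}.$$
This proves (18).

**Step 3. Forgetting the initial state.** Put $L=\vartheta_L/(8\ell^2)$. Choose the largest $M$ with $2^M\ge n$ and $t_M+2n\le L$.

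If there is no such $M$, then $\ell^{-2}\le Cn\log n$. This implies $n\ell^2\log^2(2/\ell)\ge c$, and the lemma holds with all of $I$ as the exceptional set. Otherwise $2^M\le L\le CM2^M$. By (18), the set $\{\mu\in I:\beta(\mu)>1/2\}$ then has measure at most
$$CnM^2/L\le Cn\ell^2\log^2(2/\ell).$$
We take this as the exceptional set and fix $\mu\in I$ outside it.

Consider two copies of the waitlist that hold arbitrary sets of earlier patients at time $t$ and receive the same patients and organs afterwards. We claim that, given the past, they coincide at time $t+L$ with probability at least $1/2$.

If nobody arrives in $(t,t+n]$, both copies are empty at time $t+n$. Otherwise label the first new patient $0$ and shift time to that arrival. The sequences $(b_i)$ of both copies lie between $b^\mu$ and $\hat b^\mu$. By the renewal property, these two bounding sequences are independent of the past.

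With probability at least $1/2$, no organ lies between the bounding sequences at patient $\nu_M$. By (1), this remains true for all later patients, who therefore leave at the same times in both copies. All patients before $\nu_M$ have left by the original time $t+t_M+2n\le t+L$. This proves the claim.

**Step 4. Analytic continuation.** Let the arrivals form a time-stationary renewal process on $\mathbb R$. Let $f_k$ indicate that the list is nonempty at time $0$ when only patients arriving after $-kL$ are admitted. Thus $f_0=0$. Applying Step 3 to $k$ successive periods gives
$$\mathbb P_\mu(f_{k+1}\ne f_k)\le2^{-k}.$$

Admitting earlier patients can only delay departures. So, at any organ rate $z>0$, the probability that an initially empty list is nonempty increases with time. The long-run transplant rate is $z$ times its limit. Hence
$$1-\alpha(z)=z\sum_{k\ge0}\mathbb E_z[f_{k+1}-f_k].\tag{19}$$

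The difference $f_{k+1}-f_k$ depends on the organs only in $[-T_k,0]$, where $T_k=(k+1)L$. Let $S_k$ be the number of organs in this interval. The $k$th summand of (19) equals
$$\mathbb E_\mu[(f_{k+1}-f_k)\Lambda_k(z)],\qquad\Lambda_k(z)=(z/\mu)^{S_k}e^{-(z-\mu)T_k}.$$
This is an entire function of $z$, and direct calculation gives
$$\mathbb E_\mu|\Lambda_k(z)|^2=\exp\big(T_k|z-\mu|^2/\mu\big).$$
For $|z-\mu|<2\ell$, the exponent is at most $(k+1)/2$. By Cauchy–Schwarz, the $k$th summand has modulus at most $2^{-k/2}e^{(k+1)/4}$. These bounds sum to less than $14$, and $|z|\le3$ on the disc. So (19) defines a holomorphic extension of $\alpha$ that is bounded by $50$. $\square$
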